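\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\rank}{rank}

\title{The Sample Complexity of Local Reconstruction\\ of Spherical Harmonic Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering the degree-$q$ spherical harmonic expansion $f^{(q)}$ of a function $f\in L^2(\Sp^{d-1})$ takes at least one evaluation of $f$ per coefficient, and for fixed $q$ there are order $d^q$ coefficients. We ask how many evaluations are needed to compute $f^{(q)}$ at one given point, with squared error at most $\epsilon\|f-f^{(q)}\|^2$ on average over the point and the random choices of the algorithm. The answer stays bounded as the dimension grows. Let $q\to\infty$ and let $\epsilon\to0$ sufficiently slowly. Uniformly in $d\ge4$, we show that the answer is $\Lambda_{q,d}^{1+o(1)}$ for an explicit ratio of Gamma functions $\Lambda_{q,d}$. This equals $e^{(\pi+o(1))q}$ whenever $d/q\to\infty$. For fixed $d$ and fixed $\epsilon\le1/2$ we find the answer up to constants: it is $q^{d-2}$ for $d\ge4$, but $q^{3/2}$ on the ordinary sphere $\Sp^2$. Our algorithms are linear and non-adaptive, and the lower bounds hold for all adaptive randomized algorithms. The main tool is Fourier analysis of Gegenbauer polynomials in the Mercator coordinate. It also gives dimension-free bounds for estimating the angular power spectrum of a function of bounded $L^4$ norm.
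\end{abstract}

\section{Introduction}
A standard way to denoise a function on the sphere is to discard its high-degree spherical harmonics. Every $f\in L^2(\Sp^{d-1})$ has an orthogonal expansion $f=\sum_\ell f_\ell$ into harmonics of degree $\ell$, and one keeps $f^{(q)}=\sum_{\ell\le q}f_\ell$. Zandieh, Han and Avron~\cite{ZHA} studied the cost of doing this from point evaluations. Let $\beta_{q,d}$ be the dimension of the space of harmonics of degree at most $q$. They showed that, for constant $\epsilon$, one can find $\tilde f$ with
\begin{equation}\label{eq:goal}
\|\tilde f-f^{(q)}\|^2\le\epsilon\,\|f-f^{(q)}\|^2
\end{equation}
from $O(\beta_{q,d}\log\beta_{q,d})$ uniform samples, and that $\beta_{q,d}$ samples are necessary.

Their result holds in every dimension, but $\beta_{q,d}$ grows like $d^q/q!$. For $d=1000$ and $q=6$ it exceeds $10^{15}$, so the expansion is too large even to store. Often the expansion is only a means to predict at a few points. This suggests the following question.

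\begin{problem}[Informal Version of Problem~\ref{prob:formal}]\label{prob:informal}
Given a point $x$ and access to evaluations of $f$, compute a number $\tilde f(x)$ from as few evaluations as possible, in such a way that the resulting function $\tilde f$ satisfies \eqref{eq:goal} in expectation.
\end{problem}

We write $s^*(q,d,\epsilon)$ for the least possible number of evaluations. For $\epsilon=1$ one evaluation is enough, since we may return $f(x)$. For $\epsilon<1$ the algorithm has to tell degree $q$ from degree $q+1$. Any saving must come from letting the sample points depend on $x$: otherwise a single run would determine all of $\tilde f$, and the lower bound $\beta_{q,d}$ would apply.

\subsection{Our Main Results}
The quantity that replaces $\beta_{q,d}$ is
\begin{equation}\label{eq:Lambda}
\Lambda_{q,d}:=q\,\Psi_d(\omega_q),\qquad
\Psi_d(\omega):=\left|\frac{\Gamma\big(\frac{d-1+i\omega}{2}\big)}{\Gamma\big(\frac{d-1}{2}\big)\,\Gamma\big(1+\frac{i\omega}{2}\big)}\right|^2,\qquad
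\omega_q:=\frac{2q(q+d-2)}{2q+d-2}.
\end{equation}
For odd $d$ we have $\Psi_d(\omega)=\prod_{j=1}^{(d-3)/2}(1+\omega^2/4j^2)$. This is a partial product in Euler's formula for $\sinh(\pi\omega/2)/(\pi\omega/2)$, so it is bounded independently of $d$.

\begin{theorem}[Sample Complexity in Every Dimension $d\ge4$]\label{thm:main}
Let $q\to\infty$ and let $d=d(q)\ge4$ be arbitrary. If $\epsilon\to0$ and $\log(1/\epsilon)=o(\log\Lambda_{q,d})$, then
\[
s^*(q,d,\epsilon)=\Lambda_{q,d}^{1+o(1)}.
\]
In particular, if $d/q\to\infty$, $\epsilon\to0$ and $\log(1/\epsilon)=o(q)$, then $s^*(q,d,\epsilon)=e^{(\pi+o(1))q}$.
\end{theorem}

Non-asymptotic bounds are given in Theorems~\ref{thm:upper} and~\ref{thm:lower}. The following limits, computed from Stirling's formula, compare the local and global costs.
\[
\begin{array}{c|cccc}
\lim d/q & 1 & 10 & 100 & \infty\\ \hline
\lim q^{-1}\log\beta_{q,d} & 1.39 & 3.35 & 5.61 & \infty\\
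\lim q^{-1}\log\Lambda_{q,d} & 1.37 & 2.71 & 3.09 & \pi
\end{array}
\]
For a fixed $\epsilon\in(0,1)$ and $d/q\to\infty$, our bounds place $s^*$ between $4^{(1-o(1))q}$ and $e^{(\pi+o(1))q}$. We determine the exponent only in the limit $\epsilon\to0$.

In fixed dimension we obtain the order of growth. The classical case $d=3$ is exceptional.

\begin{theorem}[Fixed Dimension]\label{thm:fixed}
Let $0<\epsilon\le1/2$ and let $q$ be sufficiently large in terms of $d$. Then
\[
s^*(q,d,\epsilon)=\Theta_d\big(q^{d-2}/\epsilon\big)\quad\text{for }d\ge4,
\qquad\qquad
c\,q^{3/2}\le s^*(q,3,\epsilon)\le C\,q^{3/2}/\epsilon ,
\]
where $c,C>0$ are absolute constants.
\end{theorem}

Thus one value of the expansion on $\Sp^2$ costs order $\beta_{q,3}^{3/4}$ samples at constant accuracy. Section~\ref{sec:power} applies the same tools to the angular power spectrum.

\paragraph{Techniques.} The value $f^{(q)}(x)$ is a signed average of $f$ over the parallels around $x$. In high dimension the exact weights are enormous and almost entirely cancel. We label the parallels by the Mercator coordinate $u=\operatorname{artanh}\ip{x,y}$. Differentiation in $u$ acts on Gegenbauer polynomials by a three-term recurrence. In the resulting spectral representation, degree $q$ occupies the frequencies $|\omega|\le\omega_q$, and the sampling cost of frequency $\omega$ is $\Psi_d(\omega)$. The algorithm uses the reproducing kernel with the frequencies above $\omega_q$ removed. The lower bound uses a difference of two Gegenbauer polynomials with the frequencies below $(1-\delta)\omega_q$ removed. The exponent $3/2$ on $\Sp^2$ comes from a separate rank argument.

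\subsection{Related Work}
For global recovery, Chen and Price~\cite{CP} showed that $O(\beta/\epsilon)$ chosen samples suffice, with constant probability, in any space of dimension $\beta$. To our knowledge, global recovery was the best available method for Problem~\ref{prob:informal}. Transforms on $\Sp^2$~\cite{RT,Kh} use at least $\beta_{q,3}$ samples. Recent necessary conditions for stable sampling~\cite{Ba,EG,Hu} also concern recovery of the whole polynomial.

Monte Carlo integration against the reproducing kernel gives the weaker guarantee $\epsilon\|f\|^2$, at a cost governed by the squared Lebesgue constant. That cost has order $q^{d-2}$ for fixed $d$ (see~\cite{DX}), and it is unbounded in $d$. In particular, the exponent $3/2$ in Theorem~\ref{thm:fixed} is specific to the relative guarantee \eqref{eq:goal}.

Restriction to a random line is the classical method for local correction of polynomials~\cite{GLRSW}, and it has been used over the reals to handle sparse corruptions~\cite{ABFKY}. Our great circles play the role of these lines. On the Boolean cube and in Gaussian space, isolating low degrees by signed averages of the noise operator is an old idea, associated with Pisier's bound on the Rademacher projection; see~\cite{MS,EI}. Dimension-free estimates of the form $2^{O(q)}$ are folklore in those settings. Our contribution is the sharp rate for every relation between $q$ and $d$, with lower bounds against all algorithms.

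We use three other known ideas. Fourier transforms of Jacobi polynomials in $\tanh u$ are continuous Hahn polynomials~\cite{Ko}, and Lemma~\ref{lem:fourier} is a form of this fact. Adaptivity does not help for linear problems under a Gaussian prior~\cite{TWW}. The rank argument on $\Sp^2$ is an approximate version of the catalecticant bound of apolarity theory~\cite{IK}.

\section{Mathematical Preliminaries}
Throughout, $d\ge3$ and $q\ge1$. Norms on $\Sp^{d-1}$ refer to the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. Let $\Hc_\ell$ be the space of spherical harmonics of degree $\ell$, let $\alpha_\ell$ be its dimension, and put $\Hc^{(q)}=\bigoplus_{\ell\le q}\Hc_\ell$. The letters $c,C$ denote positive constants that depend only on their subscripts, if any.

\subsection{Gegenbauer Polynomials}
Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ in dimension $d$, normalized by $P_\ell(1)=1$. We recall some standard facts~\cite{AH,DX}. The zonal harmonics $Z^\ell_x=\sqrt{\alpha_\ell}\,P_\ell(\ip{x,\cdot})$ satisfy
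\begin{equation}\label{eq:zonal}
\ip{Z^\ell_x,Z^\ell_y}=P_\ell(\ip{x,y}),\qquad f_\ell(x)=\sqrt{\alpha_\ell}\,\ip{f,Z_x^\ell}.
\end{equation}
If $z$ is a uniform unit vector orthogonal to $x$, then
\begin{equation}\label{eq:mean}
\E_z f(x\cos\theta+z\sin\theta)=\sum_\ell P_\ell(\cos\theta)f_\ell(x).
\end{equation}
Put $p_\ell=\frac{\ell+d-2}{2\ell+d-2}$ and $\kappa_\ell=\ell p_\ell$, so that $\omega_q=2\kappa_q$. Then
\begin{equation}\label{eq:rec}
tP_\ell=p_\ell P_{\ell+1}+(1-p_\ell)P_{\ell-1},\qquad
(1-t^2)P_\ell'=\kappa_\ell\,(P_{\ell-1}-P_{\ell+1}).
\end{equation}
In every dimension, $\ell/2\le\kappa_\ell\le\ell$ and $0\le\kappa_{\ell+1}-\kappa_\ell\le1$.

Laplace's formula states that $P_\ell(t)=\E(t+i\sqrt{1-t^2}\,Y)^\ell$, where $Y$ is a coordinate of a uniform point of $\Sp^{d-2}$. We have $e^{-a/2}\le a^{-1/4}$ for $a>0$, and $\E(1-Y^2)^{-1/4}$ is at most its finite value for $d=3$. Hence
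\begin{equation}\label{eq:decay}
|P_\ell(t)|\le\E\, e^{-\ell(1-t^2)(1-Y^2)/2}\le C\big(\ell(1-t^2)\big)^{-1/4}.
\end{equation}

\subsection{The Mercator Coordinate}
We substitute $t=\tanh u$ and write $\hat g(\omega)=\int_\R g(u)e^{-i\omega u}du$. Let $\rho_n$ be the probability density proportional to $\sech^n u$. For uniform $y$, the variable $\operatorname{artanh}\ip{x,y}$ has density $\rho_{d-1}$. The beta integral and the product formula for $\Gamma$ give
\begin{equation}\label{eq:rho}
\hat\rho_n(\omega)=\frac{|\Gamma(\frac{n+i\omega}2)|^2}{\Gamma(\frac n2)^2}=\prod_{j\ge0}\Big(1+\frac{\omega^2}{(n+2j)^2}\Big)^{-1},
\qquad\text{so that}\qquad \Psi_d=\frac{\hat\rho_{d-1}}{\hat\rho_2}.
\end{equation}

\begin{lemma}[Regularity of $\Psi_d$]\label{lem:psi}
The function $\Psi_d$ is even. For $\omega\ge0$ it is nondecreasing in $d$, and
\[
\Psi_d(0)=1,\qquad 0\le(\log\Psi_d)'\le\pi/2,\qquad \log\Psi_d(a\omega)\le a^2\log\Psi_d(\omega)\quad(a\ge1).
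\]
\end{lemma}

For $\ell\ge1$ define
\[
g_\ell(u)=\sqrt{\kappa_\ell}\,(P_{\ell-1}-P_{\ell+1})(\tanh u),\qquad b_\ell=\sqrt{\kappa_\ell\kappa_{\ell+1}},
\]
and put $b_0=0$. Define polynomials $h_\ell$ of degree $\ell-1$ by $h_1=1$ and
\begin{equation}\label{eq:h}
\omega h_\ell=b_{\ell-1}h_{\ell-1}+b_\ell h_{\ell+1}.
\end{equation}
Each $h_\ell$ has the parity of its degree. Put $e_\ell=(-i)^{\ell-1}h_\ell$ and $W=\hat\rho_2\hat\rho_{d-1}/(\pi\kappa_1)$, and write $\ip{\xi,\xi'}_W=\int\xi\,\overline{\xi'}\,W\,d\omega$.

\begin{lemma}[Fourier Representation]\label{lem:fourier}
The $e_\ell$ are orthonormal in $L^2(W)$, and
\begin{equation}\label{eq:g}
g_\ell'=b_{\ell-1}g_{\ell-1}-b_\ell g_{\ell+1},\qquad \hat g_\ell=e_\ell\sqrt{4\pi W/\Psi_d}.
\end{equation}
If $\xi$ has at most polynomial growth and $\hat\nu=\xi\hat\rho_{d-1}/\sqrt{\kappa_1}$, then
\begin{equation}\label{eq:pair}
\int g_\ell\,\nu\,du=\ip{\xi,e_\ell}_W,\qquad \int|\nu|^2du=\frac12\int|\xi|^2\,\Psi_d\,W\,d\omega .
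\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:mercator}.

\section{Local Reconstruction of $L^2(\Sp^{d-1})$ Functions via Great Circles}

\begin{problem}\label{prob:formal}
A randomized algorithm receives $x\in\Sp^{d-1}$, evaluates $f$ at no more than $s$ points, possibly chosen adaptively, and returns a real number $\tilde f(x)$. All its steps are measurable. We require that, for every real $f\in L^2(\Sp^{d-1})$,
\[
\E\,\big|\tilde f(x)-f^{(q)}(x)\big|^2\le\epsilon\,\|f-f^{(q)}\|^2 ,
\]
where the expectation is over uniform $x$ and the random choices of the algorithm. Find the least possible $s$, denoted $s^*(q,d,\epsilon)$.
\end{problem}

We count only evaluations, and $\tilde f$ need not be a polynomial. Our algorithms are built from one-dimensional objects that depend on neither $f$ nor $x$.

\begin{defn}[Filter]
For a finite signed measure $\nu$ on $[-1,1]$, let $\|\nu\|_1$ be its total variation and put $m_\ell(\nu)=\int P_\ell\,d\nu$. We call $\nu$ an $\eta$-filter if $m_\ell(\nu)=1$ for $\ell\le q$ and $|m_\ell(\nu)|\le\eta$ for $\ell>q$.
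\end{defn}

We also regard $\nu$ as an even measure in the angle $\theta$, where $t=\cos\theta$. A \emph{random grid} is a uniformly rotated set of $N=2q+1$ equally spaced angles.

\begin{algorithm}[h]
\caption{Local Spherical Harmonic Reconstruction}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf input:} point $x$, $\eta$-filter $\nu$, number of rounds $M$
\For{$k=1,\dots,M$, independently}
\State Draw a uniform unit vector $z\perp x$ and write $\phi(\theta)=f(x\cos\theta+z\sin\theta)$
\State Evaluate $\phi$ on a random grid and let $I\phi$ be its trigonometric interpolant of degree at most $q$
\State Draw $\Theta$ from $|\nu|/\|\nu\|_1$ and let $w=\pm\|\nu\|_1$, with the sign of $\nu$ at $\Theta$
\State Set $Y_k=I\phi(0)+w\,\big(\phi(\Theta)-I\phi(\Theta)\big)$
\EndFor
\State {\bf return} $\tilde f(x)=\frac1M\sum_kY_k$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[From Filters to Algorithms]\label{lem:alg}
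Algorithm~\ref{alg:main} uses $(2q+2)M$ evaluations and solves Problem~\ref{prob:formal} with $\epsilon=\eta^2+9\|\nu\|_1^2/M$.
\end{lemma}
\begin{proof}
If $f\in\Hc^{(q)}$, then $I\phi=\phi$ and the output is $f(x)$. By linearity, the error on a general input is the output on $r=f-f^{(q)}$. So suppose the input is $r$.

Every trigonometric polynomial $T$ of degree at most $q$ satisfies $\int T\,d\nu=T(0)$, because its even part is a combination of $P_0(\cos\theta),\dots,P_q(\cos\theta)$. Averaging $Y_k$ over $\Theta$ therefore gives $\int\phi\,d\nu$. By \eqref{eq:mean}, $\E[Y_k\mid x]=\sum_{\ell>q}m_\ell(\nu)r_\ell(x)$, a function of norm at most $\eta\|r\|$.

For uniform $x$, both $\phi$ and $I\phi$ are stationary processes on the circle, and $\E\phi(\theta)^2=\|r\|^2$. The mean of $(I\phi)^2$ over the circle equals the mean of $\phi^2$ over the grid. Hence $\E (I\phi)(\theta)^2=\|r\|^2$ too. Since $\|\nu\|_1\ge1$, we get $\E Y_k^2\le(1+2\|\nu\|_1)^2\|r\|^2\le9\|\nu\|_1^2\|r\|^2$. The rounds are independent given $x$, so adding squared bias and variance proves the claim.
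\end{proof}

\subsection{Dimension-Free Filters via Frequency Truncation}
The next lemma is proved in Appendix~\ref{app:filter}.

\begin{lemma}[Approximate Multipliers]\label{lem:filter}
Let $\frac14e^{-q/2}\le\eta\le\frac12$. Let $(\mu_\ell)_{\ell\ge0}$ be real numbers with $|\mu_\ell|\le1$, and with $\mu_\ell=0$ for $\ell>q$. There is a signed measure $\nu$ such that $|m_\ell(\nu)-\mu_\ell|\le\eta$ for all $\ell\ge0$ and
\[
\|\nu\|_1^2\le Cq^3\,\Psi_d\Big(\omega_q+Cq^{1/3}\log^{2/3}(2q/\eta)\Big).
\]
\end{lemma}

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $d\ge3$, $q\ge1$ and $e^{-q}\le\epsilon<1$,
\[
s^*(q,d,\epsilon)\le\frac{Cq^4}{\epsilon}\,\Psi_d\Big(\omega_q+Cq^{1/3}\log^{2/3}\frac{2q}\epsilon\Big)
\le\frac1\epsilon\exp\Big(\pi q+C'q^{1/3}\log^{2/3}\frac{2q}\epsilon\Big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:filter} with $\eta=\sqrt\epsilon/4$ and $\mu_\ell=1$ for $\ell\le q$. The errors in degrees $\ell\le q$ are at most $\eta$. Correct them by applying the lemma again, scaled by $\eta$, and continue in this way. The resulting series of measures converges geometrically to a $2\eta$-filter $\nu$. Its total variation is at most twice the bound given by the lemma. Now use Lemma~\ref{lem:alg} with $M=\lceil12\|\nu\|_1^2/\epsilon\rceil$. The second inequality follows from $\Psi_d(\omega)\le e^{\pi\omega/2}$ and $\omega_q\le2q$.
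\end{proof}

\subsection{Variance Reduction in Fixed Dimension}
For fixed $d$ we can afford the exact kernel, but we must avoid the extra powers of $q$. Let
\[
H(\theta)=a_d\,|\sin\theta|^{d-2}\sum_{\ell\le q}\alpha_\ell P_\ell(\cos\theta),
\]
where $a_d|\sin\theta|^{d-2}$ has mean one on the circle. Then $H\,d\theta/2\pi$ is a $0$-filter. In each round, draw a second, independent random grid $\theta_1,\dots,\theta_N$ and replace $Y_k$ by
\begin{equation}\label{eq:round}
Y=I\phi(0)+\frac1N\sum_{j=1}^NH(\theta_j)\big(\phi(\theta_j)-I\phi(\theta_j)\big).
\end{equation}
As in Lemma~\ref{lem:alg}, this estimator is exact on $\Hc^{(q)}$ and has conditional mean $f^{(q)}(x)$.

\begin{lemma}[Variance of One Round]\label{lem:variance}
On an input $r\perp\Hc^{(q)}$, the estimator \eqref{eq:round} satisfies $\E Y^2\le C_dq^{d-3}\|r\|^2$ if $d\ge4$, and $\E Y^2\le C\sqrt q\,\|r\|^2$ if $d=3$.
\end{lemma}

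The proof is in Appendix~\ref{app:variance}. A round uses $4q+2$ evaluations, so averaging independent rounds gives both upper bounds in Theorem~\ref{thm:fixed}.

\section{Lower Bounds on the Number of Evaluations}
We first extract a linear rule from an arbitrary algorithm.

\paragraph{Hard Input Distribution.} Fix $\tau,c_*>0$ and numbers $c_\ell\ge0$ for $\ell>q$, of which finitely many are nonzero. For $L>q$, let $f=g+r_L$, where $g$ and $r_L$ are independent centered Gaussian polynomials with covariance functions
\[
\tau\sum_{\ell\le q}P_\ell+\sum_{\ell>q}c_\ell P_\ell\qquad\text{and}\qquad \frac{c_*}2\,(P_L+P_{L+1}),
\]
evaluated at the inner product of the two points. Then $\E\|f-f^{(q)}\|^2=c_*+\sum_{\ell>q} c_\ell$.

\begin{lemma}[Reduction to Linear Rules]\label{lem:linear}
Suppose Problem~\ref{prob:formal} can be solved with $s$ evaluations. For all $c_*$ and $(c_\ell)$ as above, there are points $x,y_1,\dots,y_s$ and $w\in\R^s$ such that $\sum_iw_ip(y_i)=p(x)$ for all $p\in\Hc^{(q)}$, and
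\begin{equation}\label{eq:linear}
c_*\|w\|_2^2+\sum_{\ell>q}c_\ell\Big\|\sum_iw_iZ^\ell_{y_i}\Big\|^2\le\epsilon\Big(c_*+\sum_{\ell>q}c_\ell\Big).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that the algorithm always queries exactly $s$ distinct points. Run it on the hard input. Its mean squared error is at most the right side of \eqref{eq:linear}.

Condition on $g$, on $x$ and on the random choices of the algorithm. A vector $v\in\R^s$ of answers determines the queried points $y_i(v)$. Let $\Sigma_L(v)$ be the covariance matrix of $r_L$ at these points. Multiply the successive conditional densities of the answers. On the set where $\Sigma_L(v)$ is nonsingular, this shows that the density of the answer vector at $v$ is the Gaussian density with mean $(g(y_i(v)))_i$ and covariance $\Sigma_L(v)$.

By \eqref{eq:decay} and $P_L(-1)+P_{L+1}(-1)=0$, we have $\Sigma_L(v)\to c_*I$ for every $v$ as $L\to\infty$. So the densities converge pointwise to those of the \emph{white noise model}, in which each answer is $g(y_i)$ plus an independent $\mathcal N(0,c_*)$ variable. By Fatou's lemma, the algorithm estimates $g^{(q)}(x)$ within the same error bound in that model.

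In the white noise model, the likelihood of $g$ is the same as if the realized points had been fixed in advance. Thus the posterior variance of $g^{(q)}(x)$ is the error of the best linear predictor from these points. By \eqref{eq:zonal}, it equals the minimum over $w$ of
\[
\tau\sum_{\ell\le q}\Big\|Z_x^\ell-\sum_iw_iZ^\ell_{y_i}\Big\|^2+\sum_{\ell>q}c_\ell\Big\|\sum_iw_iZ^\ell_{y_i}\Big\|^2+c_*\|w\|_2^2 .
\]
The error of the algorithm is at least the expected posterior variance. Hence some choice of points and weights makes this expression at most the right side of \eqref{eq:linear}. These weights are bounded independently of $\tau$. Let $\tau\to\infty$ and pass to a convergent subsequence of points and weights.
\end{proof}

\begin{corollary}[Dual Certificates]\label{cor:dual}
If $F=\sum_\ell a_\ell P_\ell$ is real, $\sum|a_\ell|<\infty$, and $s=s^*(q,d,\epsilon)$, then
\[
\Big|\sum_{\ell\le q}a_\ell\Big|\le\sqrt\epsilon\,\Big(\sqrt s\,\|F\|_\infty+\sum_{\ell>q}|a_\ell|\Big).
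\]
\end{corollary}
\begin{proof}
By truncation it suffices to treat a nonzero polynomial $F$. Apply Lemma~\ref{lem:linear} with $c_\ell=|a_\ell|$ and $c_*=\sqrt s\|F\|_\infty$. Put $m_\ell=\sum_iw_iP_\ell(\ip{x,y_i})$. Then $m_\ell=1$ for $\ell\le q$, and $|m_\ell|\le\|\sum_iw_iZ_{y_i}^\ell\|$ by \eqref{eq:zonal}. Therefore
\[
\Big|\sum_{\ell\le q}a_\ell\Big|=\Big|\sum_iw_iF(\ip{x,y_i})-\sum_{\ell>q}a_\ell m_\ell\Big|\le c_*\|w\|_2+\sum_{\ell>q}c_\ell|m_\ell|.
\]
The Cauchy--Schwarz inequality and \eqref{eq:linear} finish the proof.
\end{proof}

Take $F$ to be the Chebyshev polynomial $T_{q+1}$. Comparing leading coefficients with the help of \eqref{eq:rec} gives $a_{q+1}=\prod_{\ell=1}^q2p_\ell$, and $\sum_{\ell\le q}a_\ell=1-a_{q+1}$. So for every $0<\epsilon<1$,
\begin{equation}\label{eq:cheb}
\sqrt{\epsilon\, s^*(q,d,\epsilon)}\ \ge\ (1-\sqrt\epsilon)\prod_{\ell=1}^q\frac{2\ell+2d-4}{2\ell+d-2}-1 .
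\end{equation}
For fixed $d$ the product has order $q^{(d-2)/2}$. This proves the lower bound in Theorem~\ref{thm:fixed} for $d\ge4$. When $d/q\to\infty$ the product is $2^{(1-o(1))q}$. In that regime, any constant-factor improvement on returning $f(x)$ costs at least $4^{(1-o(1))q}$ evaluations.

\subsection{The Sharp Exponent}
Matching Theorem~\ref{thm:upper} requires a better certificate, which we construct in Appendix~\ref{app:test}.

\begin{lemma}[A High-Frequency Certificate]\label{lem:test}
For each $0<\delta<1/2$ there is $q_\delta$ with the following property. For all $q\ge q_\delta$ and $d\ge3$ there is a real function $F=\sum a_\ell P_\ell$ such that
\[
\sum_{\ell\le q}a_\ell\ge c_\delta,\qquad \sum_\ell|a_\ell|\le C_\delta,\qquad |a_0|\le \frac{C_\delta}{q^2},\qquad
\|F\|_\infty^2\le\frac{C}{\Psi_d((1-\delta)\omega_q)} .
\]
\end{lemma}

Substituting this function into Corollary~\ref{cor:dual} gives the following.

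\begin{theorem}[Lower Bound]\label{thm:lower}
For each $0<\delta<1/2$ there are $q_\delta$ and $\epsilon_\delta>0$ such that, for all $d\ge3$, $q\ge q_\delta$ and $0<\epsilon\le\epsilon_\delta$,
\[
s^*(q,d,\epsilon)\ge\frac{c_\delta}\epsilon\,\Psi_d\big((1-\delta)\omega_q\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences, we may assume that $d$ is constant or tends to infinity. For constant $d$, Stirling's formula gives $\Psi_d(\omega)=\Theta_d(\omega^{d-3})$. So $\Lambda_{q,d}=\Theta_d(q^{d-2})$, and Theorem~\ref{thm:fixed} applies.

Suppose $d\to\infty$. Since $\omega_q\ge q$ and $\Psi_d$ is nondecreasing in $d$, we have $\log q=o(\log\Psi_d(\omega_q))$. Since $\log\Lambda_{q,d}=O(q)$, we have $\log(1/\epsilon)=o(q)$. The argument of $\Psi_d$ in Theorem~\ref{thm:upper} is therefore $(1+o(1))\omega_q$. Theorems~\ref{thm:upper} and~\ref{thm:lower} and the last inequality of Lemma~\ref{lem:psi} now give
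\[
(1-\delta)^2-o(1)\le\frac{\log s^*(q,d,\epsilon)}{\log\Lambda_{q,d}}\le1+o(1)
\]
for every fixed $\delta\in(0,1/2)$.

Finally, \eqref{eq:rho} gives $\log\hat\rho_{d-1}(\omega_q)=O(q^2/d)$ and $1/\hat\rho_2(\omega)=\sinh(\pi\omega/2)/(\pi\omega/2)$. If $d/q\to\infty$, then $\omega_q\sim2q$, and hence $\log\Lambda_{q,d}\sim\pi q$.
\end{proof}

\subsection{The Two-Dimensional Sphere}
For $d=3$, inequality \eqref{eq:cheb} gives only order $q$ at constant accuracy. The stronger bound uses exactness on all of $\Hc^{(q)}$, rather than just on zonal polynomials.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed} for $d=3$]
Put $n=q+1$ and $s=s^*(q,3,\epsilon)$. Apply Lemma~\ref{lem:linear} with $c_n=1$, $c_*=1/2$ and all other $c_\ell$ zero. Then $R=\sum_iw_iZ^n_{y_i}$ satisfies $\|R\|^2\le3/4$. The functional $\mathcal L(p)=p(x)-\sum_iw_ip(y_i)$ vanishes on $\Hc^{(q)}$. On $\Hc_n$ it is represented by $\sqrt{\alpha_n}(Z^n_x-R)$.

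Consider the bilinear form $(p,p')\mapsto\mathcal L(pp')$ on $\Hc^{(n)}$. Its rank is at most $s+1$. Let $M_{a,b}$ be its block on $\Hc_a\times\Hc_b$, in orthonormal bases. The blocks with $a+b<n$ vanish. After reversing the order of the block columns, the matrix is block triangular, so
\begin{equation}\label{eq:ranks}
s+1\ge\sum_{a+b=n}\rank M_{a,b}.
\end{equation}

Fix $a+b=n$ and complexify. The map $\Pi:\Hc_a\otimes\Hc_b\to\Hc_n$ given by $p\otimes p'\mapsto(pp')_n$ commutes with rotations. It is nonzero, since all powers of $x_1+ix_2$ are harmonic. By Schur's lemma, $\Pi^*$ is a positive multiple of an isometry $J$. Thus $M_{a,b}$ is a nonzero multiple of $JZ^n_x-JR$, regarded as a matrix, and $\|JR\|_F^2\le3/4$.

In the standard bases $Y_a^m,Y_b^{m'}$ with pole $x$, the entries of $JZ_x^n$ are, up to phase, the Clebsch--Gordan coefficients $\ip{a,m;b,m'\mid n,0}$. They vanish unless $m'=-m$, and then their squares are~\cite[Chapter 8]{VMK}
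\[
\binom{2a}{a+m}\binom{2b}{b-m}\Big/\binom{2n}{n}.
\]
These numbers are therefore the squared singular values of $JZ^n_x$, and they sum to one. For $n/4\le a\le3n/4$, each is at most $C/\sqrt q$ by Stirling's formula. The Eckart--Young theorem gives
\[
\frac34\ge\|JR\|_F^2\ge1-\frac{C}{\sqrt q}\rank M_{a,b}.
\]
So each of these blocks has rank at least $c\sqrt q$. There are order $q$ of them, and \eqref{eq:ranks} completes the proof.
\end{proof}

\section{Estimating the Angular Power Spectrum}\label{sec:power}
Consider estimating $(\|f_\ell\|^2)_{\ell\le q}$ within $\epsilon$ in the $\ell_1$ norm, with probability at least $9/10$, for every $f$ with $\|f\|_4\le1$. Let $s^{\rm pow}(q,d,\epsilon)$ be the least number of evaluations with which an adaptive randomized algorithm can do this.

\begin{theorem}\label{thm:power}
If $\min(q,d)\to\infty$, $\epsilon\to0$ and $\log(1/\epsilon)=o(\log\Lambda_{q,d})$, then
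\[
\Lambda_{q,d}^{1/4-o(1)}\le s^{\rm pow}(q,d,\epsilon)\le\Lambda_{q,d}^{1+o(1)}.
\]
\end{theorem}

Under these assumptions the cost is $2^{\Theta(q)}$ when $d\ge q$. We do not determine the exact exponent for this problem.

\begin{proof}
For each $k\le q$, apply Lemma~\ref{lem:filter} with $\mu_\ell=\mathbf 1_{\{\ell=k\}}$ and $\eta=\epsilon/(40q)$. Draw $x$ uniformly, and draw $\phi,\Theta,w$ as in Algorithm~\ref{alg:main}. By \eqref{eq:mean}, the variable $w\,\phi(0)\phi(\Theta)$ has mean $\sum_\ell m_\ell(\nu)\|f_\ell\|^2$, which is within $\eta$ of $\|f_k\|^2$. Its second moment is at most $\|\nu\|_1^2$. An average of $\lceil\|\nu\|_1^2/\eta^2\rceil$ copies thus has expected error at most $2\eta$. Summing over $k$ and using Markov's inequality gives the upper bound, as in the proof of Theorem~\ref{thm:main}.

For the lower bound, fix $\delta$ and take $F$ from Lemma~\ref{lem:test}. After truncation and a change of constants, $F$ is a polynomial. Let $f^\pm=g^\pm+r_L$. Here $r_L$ is as in the hard input distribution with $c_*=1$, and $g^\pm$ is an independent centered Gaussian polynomial with covariance $\sum_\ell\max(\pm a_\ell,0)P_\ell$.

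The means of $\|(f^+)^{(q)}\|^2$ and $\|(f^-)^{(q)}\|^2$ differ by at least $c_\delta$. Their variances are at most $2\sum a_\ell^2/\alpha_\ell=o(1)$, because $\alpha_\ell\ge d$ for $\ell\ge1$. Also $\E\|f^\pm\|_4^4\le C_\delta$. After rescaling by a constant, the inputs therefore have $L^4$ norm at most one with probability at least $0.99$. So for large $q$, an estimator with $s$ queries distinguishes the two inputs with constant advantage, uniformly in $L$.

Let $L\to\infty$. By the density argument in Lemma~\ref{lem:linear} and Scheff\'e's lemma, the advantage persists in the white noise model. There the two densities at an answer vector $v$ are Gaussian expressions with covariances $\Sigma_\pm(v)\succeq I$, and $\|\Sigma_+-\Sigma_-\|_{\rm op}\le s\|F\|_\infty$. If $s\|F\|_\infty\le1/2$, the log likelihood ratio is at most $Cs\|F\|_\infty(s+v^\top\Sigma_+^{-1}v)$. Under the first input, $v^\top\Sigma_+^{-1}v$ is a sum of $s$ squared standardized innovations, so it has mean $s$. Pinsker's inequality gives $s^2\|F\|_\infty\ge c$. This also holds if $s\|F\|_\infty>1/2$. Hence $s\ge c\,\Psi_d((1-\delta)\omega_q)^{1/4}$, and $\delta$ was arbitrary.
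\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABFKY} V.~Arora, A.~Bhattacharyya, N.~Fleming, E.~Kelman and Y.~Yoshida. Low degree testing over the reals. SODA, 2023.
\bibitem{AH} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{Ba} F.~Bartel. Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities. arXiv:2608.25886, 2026.
\bibitem{CP} X.~Chen and E.~Price. Active regression via linear-sample sparsification. COLT, 2019.
\bibitem{DX} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{EG} M.~Ehler and K.~Gr\"ochenig. Quantitative constraints for stable sampling on the sphere. arXiv:2601.04119, 2026.
\bibitem{EI} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields} 178, 2020.
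\bibitem{GLRSW} P.~Gemmell, R.~Lipton, R.~Rubinfeld, M.~Sudan and A.~Wigderson. Self-testing/correcting for polynomials and for approximate functions. STOC, 1991.
\bibitem{Hu} X.~Huang. Polynomial spaces are locally Paley--Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.
\bibitem{IK} A.~Iarrobino and V.~Kanev. \emph{Power Sums, Gorenstein Algebras, and Determinantal Loci}. Springer, 1999.
\bibitem{Kh} Z.~Khalid. An $O(L^3)$ spherical harmonic transform on $L^2$ samples. arXiv:2611.16441, 2026.
\bibitem{Ko} H.~T.~Koelink. On Jacobi and continuous Hahn polynomials. \emph{Proc. Amer. Math. Soc.} 124, 1996.
\bibitem{MS} V.~Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Springer, 1986.
\bibitem{RT} V.~Rokhlin and M.~Tygert. Fast algorithms for spherical harmonic expansions. \emph{SIAM J. Sci. Comput.} 27, 2006.
\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. AMS, 1975.
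\bibitem{TWW} J.~Traub, G.~Wasilkowski and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem{VMK} D.~Varshalovich, A.~Moskalev and V.~Khersonskii. \emph{Quantum Theory of Angular Momentum}. World Scientific, 1988.
\bibitem{ZHA} A.~Zandieh, I.~Han and H.~Avron. Near optimal reconstruction of spherical harmonic expansions. NeurIPS, 2023. arXiv:2202.12995.
\end{thebibliography}

\appendix
\section{Gegenbauer Polynomials in the Mercator Coordinate}\label{app:mercator}
\begin{proof}[Proof of Lemma~\ref{lem:psi}]
By \eqref{eq:rho}, $\log\Psi_d(\omega)$ is the sum over $j\ge0$ of
\[
\log(1+\omega^2/A_j^2)-\log(1+\omega^2/B_j^2),\qquad A_j=2+2j\le B_j=d-1+2j.
\]
Each term vanishes at zero and increases with $d$. Its derivative with respect to $\omega^2$ is $(A_j^2+\omega^2)^{-1}-(B_j^2+\omega^2)^{-1}$, which is nonnegative and nonincreasing. So $\log\Psi_d$ is a nondecreasing concave function of $\omega^2$. This proves everything except the upper bound on the derivative. For that, note that $(\log\Psi_d)'\le-(\log\hat\rho_2)'=\frac\pi2\coth\frac{\pi\omega}2-\frac1\omega\le\frac\pi2$.
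\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Since $\partial_u=(1-t^2)\partial_t$, equation \eqref{eq:rec} says that $\partial_uP_\ell(\tanh u)=\sqrt{\kappa_\ell}\,g_\ell(u)$. This gives the recurrence in \eqref{eq:g}. Taking Fourier transforms and comparing with \eqref{eq:h} shows that $\hat g_\ell=e_\ell\hat g_1$. Moreover $g_1=\sech^2u/\sqrt{\kappa_1}=2\rho_2/\sqrt{\kappa_1}$, so $\hat g_1=\sqrt{4\pi W/\Psi_d}$. Both identities in \eqref{eq:pair} now follow from Plancherel's theorem.

Take $\xi=1$ in \eqref{eq:pair}. For $\ell\ge1$, the function $P_\ell(\tanh u)$ has mean zero under $\rho_{d-1}$. Hence $\int h_\ell W=\mathbf 1_{\{\ell=1\}}$. By Favard's theorem, the polynomials defined by \eqref{eq:h} are orthonormal for the linear functional with these values.
\end{proof}

\section{Construction of the Filter}\label{app:filter}
\begin{proof}[Proof of Lemma~\ref{lem:filter}]
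We may assume that $q$ exceeds a large absolute constant, since smaller degrees follow by applying the lemma with that constant in place of $q$. Put $\tau=\eta/q^3$ and define $\delta\in(0,1]$ by $\delta^{3/2}q=\log(1/\tau)$. Let
\[
v_\ell=\sqrt{\kappa_\ell}\,(\mu_{\ell-1}-\mu_{\ell+1}),\qquad p=\sum_{\ell=1}^{q+1}v_\ell e_\ell .
\]
Then $\|p\|_W^2\le Cq^2$ and $\sum|v_\ell|\le Cq^{3/2}$.

\paragraph{The Frequency Cutoff.} Let $n=q+1+\lceil\delta q\rceil$, $a=e^{\sqrt\delta}$ and $\Omega_0=(a+a^{-1})b_n$. For $\omega\ge\Omega_0$ we have $h_2(\omega)\ge a$. Since the $b_\ell$ increase, induction in \eqref{eq:h} gives
\[
\frac{h_{\ell+1}(\omega)}{h_\ell(\omega)}\ge\frac{\omega-b_{\ell-1}/a}{b_\ell}\ge a\qquad(1\le\ell\le n).
\]
By parity, $|h_\ell|\le\tau|h_n|$ on $\{|\omega|\ge\Omega_0\}$ for every $\ell\le q+1$.

Put $\Omega=\Omega_0+\sqrt{2\log(1/\tau)}$. Then
\[
\Omega\le\omega_q+C\delta q\le\omega_q+Cq^{1/3}\log^{2/3}(2q/\eta),\qquad \Omega\le Cq .
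\]
Let $\chi$ be the convolution of $\mathbf 1_{[-\Omega,\Omega]}$ with the standard Gaussian density. We have $0\le\chi\le1$, and $1-\chi\le\tau$ on $[-\Omega_0,\Omega_0]$. Thus $\|(1-\chi)e_\ell\|_W\le2\tau$ for $\ell\le q+1$, and
\begin{equation}\label{eq:leak}
\|(1-\chi)p\|_W\le Cq^{3/2}\tau .
\end{equation}
Define a function $\nu$ on $\R$ by $\hat\nu=\chi\, p\,\hat\rho_{d-1}/\sqrt{\kappa_1}$. It is real because $p(-\omega)=\overline{p(\omega)}$. The required measure is the image of $\nu(u)\,du$ under $\tanh$.

\paragraph{A Crude Tail Bound.} For complex $z$ and $\ell\le q+1$, the recurrence \eqref{eq:h} and $b_j\ge j/2$ give
\[
|h_\ell(z)|\le\prod_{j=1}^q\Big(1+\frac{2|z|}j\Big)\le\frac{(q+2|z|)^q}{q!}\le e^{q+2|z|}.
\]
The function $\chi$ is entire, and $|\chi(\omega+iy)|\le e^{y^2/2}\chi(\omega)$. Also $\chi(\Omega+y)\le e^{-y^2/2}$ for $y\ge0$. Moving the contour to $\operatorname{Im}\omega=\pm2$ shows that the inverse Fourier transform of $\chi p$ is at most $e^{Cq-2|u|}$ in modulus. Furthermore $\int e^{|u|}\rho_{d-1}\le\int e^{|u|}\rho_2<\infty$, because $\rho_{d-1}/\rho_2$ is nonincreasing in $|u|$. Therefore
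\begin{equation}\label{eq:crude}
\int e^{|u|}|\nu(u)|\,du\le e^{Cq}.
\end{equation}

\paragraph{Total Variation.} By Lemma~\ref{lem:psi},
\[
\sup_\omega\chi^2\Psi_d\le\Psi_d(\Omega)\sup_{y\ge0}e^{-y^2+\pi y/2}\le C\Psi_d(\Omega).
\]
So \eqref{eq:pair} gives $\int\nu^2\le Cq^2\Psi_d(\Omega)$. Use Cauchy--Schwarz on $|u|\le Cq$ and \eqref{eq:crude} on the complement. This yields $\|\nu\|_1^2\le Cq^3\Psi_d(\Omega)$.

\paragraph{Accuracy.} Let $\Delta_\ell=m_\ell(\nu)-\mu_\ell$. By \eqref{eq:decay} and \eqref{eq:crude}, $|m_\ell(\nu)|\le e^{Cq}\ell^{-1/4}$. Hence there is an integer $\ell_*>q$ with $\log\ell_*\le Cq$ such that $|\Delta_\ell|\le\eta/2$ for $\ell\ge\ell_*$. For every $\ell\ge1$, equation \eqref{eq:pair} gives
\[
\sqrt{\kappa_\ell}\,(\Delta_{\ell-1}-\Delta_{\ell+1})=\ip{(\chi-1)p,e_\ell}_W .
\]
For $\ell<\ell_*$, sum these differences in steps of two up to $\ell_*$ or $\ell_*+1$. Cauchy--Schwarz, Bessel's inequality and \eqref{eq:leak} give
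\[
|\Delta_\ell|\le\frac\eta2+\|(1-\chi)p\|_W\Big(\sum_{j=1}^{\ell_*}\frac2j\Big)^{1/2}\le\frac\eta2+Cq^2\tau\le\eta.\qedhere
\]
\end{proof}

\section{Variance Bounds in Fixed Dimension}\label{app:variance}
\begin{proof}[Proof of Lemma~\ref{lem:variance}]
We use two classical estimates. First, with $\lambda=(d-2)/2$, we have~\cite[(4.9.19)]{Sz}
\[
P_\ell(\cos\theta)=\sum_{a=0}^\ell\gamma_{\ell,a}e^{i(\ell-2a)\theta},\qquad
\gamma_{\ell,a}=\binom\ell a\frac{(\lambda)_a(\lambda)_{\ell-a}}{(2\lambda)_\ell}\le C_d\frac{[(a+1)(\ell-a+1)]^{\lambda-1}}{\ell^{2\lambda-1}} .
\]
The $\gamma_{\ell,a}$ are positive and sum to one.

Second, $\sum_{\ell\le q}\alpha_\ell P_\ell$ equals the Jacobi polynomial $P_q^{(\frac{d-1}2,\frac{d-3}2)}$ times a factor of order $q^{(d-1)/2}$~\cite[(4.5.3)]{Sz}. For fixed $\alpha,\beta\ge0$ and $0\le\theta\le\pi/2$, one has $|P_q^{(\alpha,\beta)}(\cos\theta)|=O(q^{-1/2}(\theta+1/q)^{-\alpha-1/2})$~\cite[Theorem 7.32.2]{Sz}. Applying this at both endpoints gives
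\begin{equation}\label{eq:H}
|H(\theta)|\le C_d\,q^{(d-2)/2}\,(|\theta|+1/q)^{(d-4)/2},\qquad|\theta|\le\pi .
\end{equation}

Let $D(k)=|N^{-1}\sum_jH(\theta_j)e^{ik\theta_j}|$, which depends only on $k$ modulo $N$. The interpolant of $e^{ik\theta}$ is a unimodular multiple of $e^{ik'\theta}$ with $k'\equiv k\pmod N$. So the functional \eqref{eq:round} has modulus at most $1+2D(k)$ on $e^{ik\theta}$.

The process $\phi$ is stationary and independent of the grids. By \eqref{eq:mean}, its covariance is $\sum_{\ell>q}\|r_\ell\|^2P_\ell(\cos\theta)$. Consequently
\[
\E Y^2\le\sum_{\ell>q}\|r_\ell\|^2\Big(2+8\,\E\sum_{k\bmod N}B_\ell(k)D(k)^2\Big),\qquad
B_\ell(k):=\sum_{a:\ \ell-2a\equiv k}\gamma_{\ell,a}.
\]
As $N$ is odd, each $B_\ell(k)$ is a sum over one residue class of $a$ modulo $N$.

If $d\ge4$, then $\gamma_{\ell,a}\le C_d/\ell$, and so $B_\ell(k)\le C_d/q$. Parseval's identity and \eqref{eq:H} give $\sum_kD(k)^2\le C_dq^{d-2}$. This proves the first claim.

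If $d=3$, then $\gamma_{\ell,a}\le C\ell^{-1/2}[(a+1)^{-1/2}+(\ell-a+1)^{-1/2}]$. On the residue class with least element $a_0\in[0,N)$, the first term sums to at most $C(q^{-1/2}(a_0+1)^{-1/2}+N^{-1})$. The second term is symmetric to the first. Hence $(\sum_kB_\ell(k)^3)^{1/3}\le Cq^{-1/2}$. The Hausdorff--Young inequality on $\mathbb Z_N$ and \eqref{eq:H} give
\[
\Big(\sum_kD(k)^3\Big)^{1/3}\le\Big(\frac1N\sum_j|H(\theta_j)|^{3/2}\Big)^{2/3}\le C\sqrt q .
\]
By H\"older's inequality, $\sum_kB_\ell(k)D(k)^2\le C\sqrt q$.
\end{proof}

\section{Lower Bound: Construction of the Certificate}\label{app:test}
\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix a smooth even function $\psi:\R\to[0,1]$ that vanishes on $[-(1-\delta),1-\delta]$ and equals one outside $[-(1-\delta/2),1-\delta/2]$. Let $\zeta$ be the convolution of $\psi(\cdot/\omega_q)$ with the standard Gaussian density. Then $\zeta=1-\hat\varphi$, where
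\[
\varphi(a)=\omega_q\,\varphi_0(\omega_qa)\,e^{-a^2/2}
\]
and $\varphi_0$ is the real even Schwartz function with $\hat\varphi_0=1-\psi$. Define
\begin{equation}\label{eq:F}
F(\tanh u)=\frac1{\sqrt{\kappa_q}}\Big(g_q(u)-\int\varphi(a)\,g_q(u+a)\,da\Big).
\end{equation}
As a function of $u$, this has Fourier transform $\zeta\hat g_q/\sqrt{\kappa_q}$.

\paragraph{The Uniform Norm.} Let $\Omega=(1-\delta)\omega_q$. For $|\omega|\le\Omega$ we have $\zeta(\omega)\le e^{-(\Omega-|\omega|)^2/2}$. Together with Lemma~\ref{lem:psi}, this gives $\zeta^2/\Psi_d\le C/\Psi_d(\Omega)$ everywhere. By \eqref{eq:g} and Cauchy--Schwarz,
\[
\|F\|_\infty^2\le\frac{C}{q\Psi_d(\Omega)}\Big(\int|h_q|\sqrt W\Big)^2
\le\frac{C}{\Psi_d(\Omega)}\int\Big(1+\frac{\omega^2}{q^2}\Big)h_q^2\,W .
\]
By \eqref{eq:h}, the last integral equals $1+(b_{q-1}^2+b_q^2)/q^2\le C$.

\paragraph{Coefficients of a Translate.} As a function of $t=\tanh u$, the translate $g_q(u+a)$ is $1-t^2$ times a rational function with no pole on $[-1,1]$. Also $g_\ell=(1-t^2)P_\ell'/\sqrt{\kappa_\ell}$, and the $P'_\ell$ are multiples of the Gegenbauer polynomials in dimension $d+2$. So there is an expansion
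\[
g_q(u+a)=\sum_{\ell\ge1}z_\ell(a)g_\ell(u).
\]
For fixed $q$ and $d$, its coefficients and their derivatives decay geometrically in $\ell$, locally uniformly in $a$. This justifies the termwise operations below. Taking Fourier transforms gives $z_\ell(a)=\ip{e^{ia\omega}e_q,e_\ell}_W$. Differentiating in $a$ and using \eqref{eq:g} gives
\[
z_\ell'=b_\ell z_{\ell+1}-b_{\ell-1}z_{\ell-1},\qquad z_\ell(0)=\mathbf 1_{\{\ell=q\}} .
\]

For a parameter $R\ge1$, put $\lambda_\ell=(R+|\ell-q|)^2$ and $\mathcal E(a)=\sum\lambda_\ell^2z_\ell(a)^2$. Since $b_\ell\le\ell+1$, we have $b_\ell|\lambda_\ell^2-\lambda_{\ell+1}^2|\le C(1+q/R)\lambda_\ell\lambda_{\ell+1}$. Therefore
\[
|\mathcal E'|=2\Big|\sum_\ell b_\ell(\lambda_\ell^2-\lambda_{\ell+1}^2)z_\ell z_{\ell+1}\Big|\le C(1+q/R)\,\mathcal E .
\]
For a given $a$, choose $R=1+q|a|$. Gronwall's inequality gives $\sqrt{\mathcal E(a)}\le CR^2e^{C|a|}$. We have $\kappa_\ell/\kappa_q\le2(1+|\ell-q|)$, so $\sum_\ell\kappa_\ell/(\kappa_q\lambda_\ell^2)\le C$. Also $\lambda_1\ge q^2$. By Cauchy--Schwarz,
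\begin{equation}\label{eq:prop}
q^2|z_1(a)|+\sum_\ell\sqrt{\kappa_\ell/\kappa_q}\,|z_\ell(a)|\le C(1+q|a|)^2e^{C|a|},
\end{equation}
with constants independent of $d$.

\paragraph{Coefficients of $F$.} Since $q\le\omega_q\le2q$, the integral of the right side of \eqref{eq:prop} against $|\varphi|$ is at most $C_\delta$. Substituting the expansion into \eqref{eq:F} gives
\[
F=\sum_{\ell\ge1}y_\ell(P_{\ell-1}-P_{\ell+1}),\qquad y_\ell=\sqrt{\kappa_\ell/\kappa_q}\,\ip{\zeta e_q,e_\ell}_W,
\]
with $\sum|y_\ell|\le C_\delta$ and $|y_1|\le C_\delta/q^2$. This proves the bounds on $\sum|a_\ell|$ and on $a_0=y_1$. The sum of the low-degree coefficients telescopes, and $y_{q+1}=0$ by parity. Hence
\[
\sum_{\ell\le q}a_\ell=y_q+y_{q+1}=\int\zeta\,h_q^2\,W\,d\omega .
\]

It remains to bound this integral from below. Let $\omega$ have the probability density $h_q^2W$. By \eqref{eq:h}, the $k$th moment of $\omega/\omega_q$ is a sum over closed nearest-neighbor walks of length $k$ that start at $q$. Each walk is weighted by the product of $b_\ell/\omega_q$ along its edges. For fixed $j$ we have $b_{q+j}/\omega_q\to1/2$ as $q\to\infty$, uniformly in $d$. So the moments converge to those of the arcsine law on $[-1,1]$, and $\omega/\omega_q$ converges to that law along every sequence $d(q)$.

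Consequently, for $q\ge q_\delta$ and all $d\ge3$, the event $|\omega|\ge(1-\delta/2)\omega_q$ has probability at least $2c_\delta$. On this event $\zeta\ge1/2$, and therefore $\sum_{\ell\le q}a_\ell\ge c_\delta$.
\end{proof}

\end{document}
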